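\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Randi\'c index and its variants for independent edges with arbitrary probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general Randi\'c index $\R_\alpha$ and the general sum-connectivity index $\chi_\alpha$ summarize a network through the degrees of adjacent nodes. We study them in random graphs whose edges are independent and have arbitrary probabilities. If the minimum expected degree $\delta$ is at least one and $|\alpha|\le1$, each index equals an explicit function of the edge probabilities up to a relative $L^2$ error $O(1/\delta)$, and this order is optimal. We determine exactly the exponents for which a law of large numbers holds whenever the expected number of edges diverges. For edge probabilities bounded away from one, we do the same for the central limit theorem and give Berry--Esseen bounds. When the expected degrees are comparable, the restrictions on $\alpha$ disappear. In particular, we prove a conjecture of Yuan on the inhomogeneous Erd\H{o}s--R\'enyi graph, with a quadratically smaller error than in his theorem.
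\end{abstract}

\section{Introduction}

Large networks are usually compared through a few numerical summaries. To interpret such a summary, one needs to know its typical value and its fluctuations under a random graph model. Observed networks are often sparse and contain both hubs and nodes of small degree, so the model should allow these features.

A much used summary is the Randi\'c index \cite{R75}. It originated as a descriptor of molecular branching and also serves to measure heterogeneity \cite{E10}. It belongs to the family $\R_\alpha$ of Bollob\'as and Erd\H{o}s \cite{BE98}. The related family $\chi_\alpha$ \cite{ZT10} contains the harmonic index, up to a factor of two.

The simulations in \cite{MMRS20,MMRS21} indicated that the Randi\'c and harmonic indices of an Erd\H{o}s--R\'enyi graph of large average degree are close to $n/2$. Yuan \cite{Y23} found the limits of $\R_\alpha$ and $\chi_\alpha$ for edge probabilities $p_nf_{ij}$ with $\epsilon<f_{ij}\le1$ and $np_n\log2\ge\log n$. His relative error is $(np_n)^{-1/2}$ times a power of $\log(np_n)$, and he conjectured that $np_n\to\infty$ suffices. He later proved asymptotic normality in a model of the same type with growing degrees, and found a phase change for $\R_\alpha$ at $\alpha=-1/2$ \cite{Y24}. Eslava, Sigarreta and Siri-J\'egousse \cite{ESS24} proved laws of large numbers for $\R_\alpha$ in the homogeneous graph with $p=\lambda/n$ or $p$ fixed. Limit laws for Zagreb indices of the homogeneous graph are given in \cite{FHS13,FRT25}. In all these works the expected degrees have a common order.

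This paper treats arbitrary edge probabilities. We bound the bias and the variance of both indices, with constants that depend only on $\alpha$. We then find the exact sets of exponents for which the limit theorems hold along \emph{every} sequence of models satisfying the hypothesis in the table below. Here $\delta$ is the minimum expected degree and $m$ is the expected number of edges.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
conclusion & hypothesis & $\R_\alpha$ & $\chi_\alpha$\\ \hline
limit formula of \cite{Y23} & $\delta\to\infty$ & $|\alpha|\le1$ & $\alpha\ge-1$\\
index$/$mean $\to1$ & $m\to\infty$ & $|\alpha|<1$ & $\alpha>-1$\\
asymptotic normality & $m\to\infty$, $\limsup\max p_{ij}<1$ & $|\alpha|<1/2$ & $\alpha>-1/2$\\ \hline
\end{tabular}
\end{center}

For the first row we also obtain the optimal worst-case rate. In the model of \cite{Y23}, every $\alpha$ is allowed. There we prove the conjecture with error $1/(np_n)$. Under the weaker condition $n^2p_n\to\infty$ we identify the limit, and we prove a Berry--Esseen bound if also $\limsup p_n<1$.

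Section \ref{main} states the results, Section \ref{app} applies them to three network models, and Section \ref{proof} contains the proofs.

\medskip
\noindent Notations: $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, and on the parameters $\eta,K,\epsilon$ where these are assumed. We write $a=O(b)$ for $|a|\le Cb$ and $a\asymp b$ for $cb\le a\le Cb$. The symbols $O_P,o_P$ have their usual meaning, $\|X\|_q=(\E|X|^q)^{1/q}$, and $\Phi$ is the standard normal distribution function.

\section{The Randi\'c index and its variants under arbitrary edge probabilities}\label{main}

Consider a random graph on $\{1,\dots,n\}$ with edge set $\cE$ and degrees $d_i$. The edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent, with $\mathbb P(A_{ij}=1)=p_{ij}\in[0,1]$, and $A_{ii}=p_{ii}=0$. Put
\[
\mu_i=\sum_jp_{ij},\qquad \nu_i=1+\mu_i,\qquad \delta=\min_i\mu_i,\qquad \nu=1+\delta,\qquad m=\sum_{i<j}p_{ij},
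\]
and assume $m>0$. Fix $\alpha\in\mathbb R$. We treat the two indices together by writing
\[
\I=\sum_{\{i,j\}\in\cE}\phi(d_i,d_j),\qquad
\begin{cases}
\phi(x,y)=(xy)^\alpha,\quad \gamma=2\alpha,&\text{for }\I=\R_\alpha,\\
\phi(x,y)=(x+y)^\alpha,\quad \gamma=\alpha,&\text{for }\I=\chi_\alpha.
\end{cases}
\]
Thus $\phi$ is homogeneous of degree $\gamma$. The case $\gamma=-1$ corresponds to the Randi\'c index $\R_{-1/2}$ and the harmonic index $\mathcal H=2\chi_{-1}$.

Let $\Pi_i$ be independent Poisson variables with means $\mu_i$. We use two approximations of $\I$:
\[
L=\sum_{i<j}p_{ij}\phi(\mu_i,\mu_j)\quad(\text{when }\delta>0),\qquad
\Lambda=\sum_{i<j}p_{ij}\,\E\phi(1+\Pi_i,1+\Pi_j).
\]
The first is the limit found in \cite{Y23}. The second extends the Poisson formula of \cite{ESS24}. Errors are measured by
\[
w_{ij}=\phi(\nu_i,\nu_j),\qquad M=\sum_{i<j}p_{ij}w_{ij},\qquad V=\sum_{i<j}p_{ij}w_{ij}^2,\qquad W=\max_{i<j}w_{ij}.
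\]
Write $\sigma^2=\Var\I$. Our lower bounds on $\sigma$ use the condition
\begin{equation}\label{eta}
\max_{i<j}p_{ij}\le1-\eta\quad\text{for a constant }\eta>0.
\end{equation}

\begin{Theorem}\label{T1}
Let $\alpha\in\mathbb R$.

(i) We have $\E\I\asymp M$, $\sigma^2\le CV$ and $|\E\I/\Lambda-1|\le C\theta$, where $\theta=\max_{i\ne j}p_{ij}/\nu_i$.

(ii) If $\delta\ge1$, then
\[
\Big|\frac{\E\I}{L}-1\Big|\le\frac C\delta,\qquad
\sigma^2=\sum_{i<j}p_{ij}(1-p_{ij})\ell_{ij}^2+O\Big(\frac V\delta\Big),
\]
where $\ell_{ij}=\phi(\mu_i,\mu_j)+\sum_kp_{ik}\phi_x(\mu_i,\mu_k)+\sum_kp_{jk}\phi_x(\mu_j,\mu_k)$.

(iii) If $\gamma>-1$ and \eqref{eta} holds, then $\sigma^2\asymp V$.
\end{Theorem}

To state the laws of large numbers, let $\tau(\alpha)=1+\alpha$ for $\alpha\le0$. For $\alpha>0$, let
\[
\tau(\alpha)=\frac{1-\alpha}{1+\alpha}\quad\text{for }\R_\alpha,\qquad
\tau(\alpha)=\frac1{1+\alpha}\quad\text{for }\chi_\alpha.
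\]
So $\tau(\alpha)>0$ means $|\alpha|<1$ for $\R_\alpha$ and $\alpha>-1$ for $\chi_\alpha$.

\begin{Theorem}\label{T2}
(i) If $\delta\ge1$, then
\[
\Big\|\frac{\I}{L}-1\Big\|_2\le
\begin{cases}
C\delta^{-1}&\text{for }\R_\alpha\text{ and }\chi_\alpha\text{ with }|\alpha|\le1,\\
C\delta^{-(1+\alpha)/(2\alpha)}&\text{for }\chi_\alpha\text{ with }\alpha>1.
\end{cases}
\]
For each of these exponents, the order of the bound is attained along a sequence of models with $\delta\to\infty$. For every other exponent, there is a sequence with $\delta\to\infty$ along which $\I/L$ does not tend to $1$ in probability.

(ii) Let $\alpha\in\mathbb R$ and $\delta\to\infty$. Then $\I/L\to1$ in probability if and only if
\begin{equation}\label{crit}
\sum_{i<j}p_{ij}(1-p_{ij})w_{ij}\one\{w_{ij}>tM\}=o(M)\quad\text{for every }t>0.
\end{equation}

(iii) If $\tau(\alpha)>0$ and $m\ge1$, then $\|\I/\E\I-1\|_2\le Cm^{-\tau(\alpha)/2}$. If $\tau(\alpha)\le0$, there is a sequence with $m\to\infty$ along which $\I/\E\I$ does not tend to $1$ in probability.
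\end{Theorem}

The theorem places no bound on the ratio of the largest to the smallest expected degree, and edge probabilities may equal $0$ or $1$. We turn to the fluctuations. When $\sigma>0$, set
\[
\Delta=\sup_z\big|\mathbb P(\I-\E\I\le\sigma z)-\Phi(z)\big|.
\]

\begin{Theorem}\label{T3}
(i) If $\sigma>0$, then $\Delta\le CW\sqrt V/\sigma^2$. In particular, $\Delta\le CW/\sqrt V$ if $\gamma>-1$ and \eqref{eta} holds.

(ii) Suppose that $|\alpha|<1/2$ for $\R_\alpha$, or $\alpha>-1/2$ for $\chi_\alpha$. If \eqref{eta} holds and $m\ge1$, then $\Delta\le Cm^{-\tau(2\alpha)/2}$. For every other exponent, there is a sequence with $p_{ij}\in\{0,1/2\}$ and $m\to\infty$ along which $\Delta\not\to0$.
\end{Theorem}

We do not claim that the powers of $m$ in these two theorems are optimal. All the counterexamples have expected degrees of different orders. The next result shows that this is unavoidable.

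\begin{Theorem}\label{T4}
Let $\alpha\in\mathbb R$, and suppose that $\max_i\nu_i\le K\nu$ for a constant $K$.

(i) We have $\|\I/\E\I-1\|_2\le Cm^{-1/2}$. If $\delta\ge1$, then $\|\I/L-1\|_2\le C/\delta$.

(ii) Assume \eqref{eta}. If $\gamma\ne-1$, then $\sigma^2\asymp mW^2$ and $\Delta\le Cm^{-1/2}$. If $\gamma=-1$, then $\sigma^2\ge cmW^2/\nu$ and $\Delta\le CW/\sigma\le C\sqrt{\nu/m}$.
\end{Theorem}

We now specialize to the model of \cite{Y23}.

\begin{Corollary}\label{C1}
Let $\alpha\in\mathbb R$ and $p_{ij}=p_nf_{ij}$, where $0<p_n\le1$ and $\epsilon<f_{ij}\le1$ for a constant $\epsilon>0$. Put $f_i=\sum_{j\ne i}f_{ij}$.

(i) If $np_n\to\infty$, then
\begin{align*}
\R_\alpha&=\Big[1+O_P\Big(\frac1{np_n}\Big)\Big]p_n^{2\alpha+1}\sum_{i<j}f_i^\alpha f_j^\alpha f_{ij},\\
\chi_\alpha&=\Big[1+O_P\Big(\frac1{np_n}\Big)\Big]p_n^{\alpha+1}\sum_{i<j}(f_i+f_j)^\alpha f_{ij}.
\end{align*}
Conversely, if $\alpha\ge-1$, $\alpha\ne0$ and $\R_\alpha/L\to1$ in probability, then $np_n\to\infty$.

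(ii) If $n^2p_n\to\infty$, then $\I=[1+O_P((n^2p_n)^{-1/2})]\Lambda$.

(iii) If $p_n\le1-\eta$, then $\Delta\le C(n^2p_n)^{-1/2}$ for $\gamma\ne-1$, and $\Delta\le C(n^2p_n)^{-1/2}+Cn^{-1/2}$ for $\gamma=-1$.
\end{Corollary}

Part (i) proves the conjecture of \cite{Y23} and sharpens the error there. The condition in (ii) cannot be weakened: if $n^2p_n$ is bounded, the graph is empty with probability bounded away from zero.

\section{Application to network models}\label{app}

Consider first the homogeneous graph with $p_{ij}=p_n$ and $\delta=(n-1)p_n\ge1$. The proof of Theorem \ref{T1} gives
\begin{equation}\label{bias}
\frac{\E\I}L=1+\frac{b_\alpha(1-p_n)}\delta+O(\delta^{-3/2}),\qquad
b_\alpha=\begin{cases}\alpha(\alpha+1)&\text{for }\R_\alpha,\\ \alpha(\alpha+3)/4&\text{for }\chi_\alpha.\end{cases}
\end{equation}
If $np_n\to\infty$ and $p_n\to0$, then $m^{-1/2}=o(1/\delta)$. Theorem \ref{T4}(i) then yields
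\[
\R_{-1/2}=\frac n2-\frac{1+o_P(1)}{8p_n},\qquad \mathcal H=\frac n2-\frac{1+o_P(1)}{4p_n}.
\]
So the error in Corollary \ref{C1}(i) has the exact order for these two indices.

Next take the example $f_{ij}=e^{-s(i+j)/n}$ of \cite{Y23}, but with $p_n=\lambda/n$, where $s,\lambda>0$ are fixed. Let $G(u)=\E(1+\Pi)^\alpha$ for a Poisson variable $\Pi$ of mean $u$. Corollary \ref{C1}(ii) and convergence of Riemann sums give, in probability,
\[
\frac{\R_\alpha}n\longrightarrow\frac\lambda2\bigg[\int_0^1e^{-sx}\,G\Big(\lambda e^{-sx}\frac{1-e^{-s}}s\Big)dx\bigg]^2 .
\]

Finally, consider a power-law graph of Chung--Lu type. Fix $\beta>2$, let $1\le\lambda_n\le n$, and set
\[
x_i=\lambda_n(n/i)^{1/(\beta-1)},\qquad p_{ij}=\min\Big\{\frac12,\frac{x_ix_j}{\sum_kx_k}\Big\}.
\]
Every $p_{ij}$ is at least a constant multiple of $\lambda_n/n$, so $m\to\infty$. Even for bounded $\lambda_n$, therefore, $\R_{-1/2}/\E\R_{-1/2}\to1$ in probability, and $\R_\alpha$ is asymptotically normal for $|\alpha|<1/2$. If $\lambda_n\to\infty$, then $\I/L=1+O_P(1/\lambda_n)$ for $|\alpha|\le1$.

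\section{Proof of main results}\label{proof}

The proof has three steps: (a) bound the effect on $\I$ of changing one or two edges; (b) deduce upper and lower bounds on the variance; (c) insert the same bounds in Stein's method. No step requires all degrees to be close to their means simultaneously, which is why no logarithmic density condition appears.

Below, $e,f,g$ denote unordered pairs of nodes. Put
\[
\xi_e=A_e-p_e,\qquad v_e=p_e(1-p_e),\qquad B_e=A_e+p_e.
\]
We regard random variables as functions on the whole cube of edge configurations. Conditional expectation means integrating out coordinates. Let $F^{e,0}$ and $F^{e,1}$ be $F$ with $A_e$ frozen at $0$ and $1$, and let $D_eF=F^{e,1}-F^{e,0}$. If $X$ does not depend on $A_e$, then
\begin{equation}\label{ibp}
\E[A_eX]=p_e\E X,\qquad \E[\xi_eXF]=v_e\E[XD_eF].
\end{equation}

Every $F$ has the orthogonal expansion $F=\sum_S(\E D_SF)\prod_{e\in S}\xi_e$, where $S$ ranges over sets of pairs and $D_S=\prod_{e\in S}D_e$. It implies the Efron--Stein inequality $\Var F\le\sum_ev_e\E(D_eF)^2$ \cite{ES81}. Put $\sigma_k^2=\sum_{|S|=k}(\E D_S\I)^2\prod_{e\in S}v_e$. Then $\sigma^2=\sum_{k\ge1}\sigma_k^2$ and
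\[
Q_1:=\sum_ev_e\E(D_e\I)^2=\sum_kk\sigma_k^2,\qquad
Q_2:=\sum_{e\ne f}v_ev_f\E(D_eD_f\I)^2=\sum_kk(k-1)\sigma_k^2.
\]
Consequently,
\begin{equation}\label{var}
\frac{Q_1^2}{Q_1+Q_2}\le\sigma^2\le Q_1,\qquad 0\le\sigma^2-\sigma_1^2\le Q_2.
\end{equation}
The first inequality, for $Q_1>0$, follows from Cauchy--Schwarz. It is a Bernoulli analogue of the reverse Poincar\'e inequality of Schulte and Trapp \cite{ST22}.

Let $\rho(t)=\max\{t,1/t\}$. For positive arguments and $r+s\le3$, both kernels satisfy
\begin{equation}\label{ker}
|\partial_x^r\partial_y^s\phi(x,y)|\le\frac{C\phi(x,y)}{x^ry^s},\qquad
\phi(x',y')\le\phi(x,y)\big[\rho(x'/x)\rho(y'/y)\big]^{|\alpha|}.
\end{equation}

\begin{Lemma}\label{L1}
Let $S$ be a sum of independent Bernoulli and Poisson variables, with $|\E S-\mu|\le k$ and $\mu\ge0$. For $q\ge1$,
\[
\|1+S-\mu\|_q\le C_{q,k}\sqrt{1+\mu},\qquad \Big\|\rho\Big(\frac{1+S}{1+\mu}\Big)\Big\|_q\le C_{q,k}.
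\]
\end{Lemma}

\begin{proof}
For real $t$ we have $\E e^{t(S-\E S)}\le\exp\{(e^t-1-t)\E S\}$. Taking $t=\pm(1+\mu)^{-1/2}$ proves the first bound, and hence bounds the moments of $(1+S)/(1+\mu)$. Taking $t=-1$ gives $\mathbb P(S\le\E S/2)\le e^{-\E S/8}$. The ratio $(1+\mu)/(1+S)$ is at most $1+\mu$ on this event and at most $2(1+k)$ off it.
\end{proof}

Call a family of nonnegative variables \emph{tame} if, for all $q$ and $k$, their $L^q$ norms remain bounded after any $k$ or fewer coordinates are frozen at any values. The bound must be uniform in $n$, the edge probabilities and the member of the family. The letter $Z$, with or without subscripts, denotes tame variables that may change from line to line. Define
\[
\omega_{aa}=\frac1{\nu_a},\qquad \omega_{ab}=\frac{B_{ab}}{\nu_a\nu_b}\quad(a\ne b),\qquad
\kappa_{ef}=\sum_{a\in e,\,b\in f}\omega_{ab}.
\]
Note that $\kappa_{ef}=\kappa_{fe}\le8/\nu$.

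\begin{Lemma}\label{L2}
(a) The variables $\zeta_a=\rho((1+d_a)/\nu_a)$ are tame. Tameness is preserved by products of boundedly many factors, sums with nonnegative deterministic weights of bounded total, freezing a coordinate, and integrating out coordinates.

(b) We have $\E[B_gZ]\le Cp_g$. If $\mathcal F$ is generated by a set of coordinates, then $\E[B_gZ\mid\mathcal F]\le B_gZ'$ with $Z'$ tame.

(c) The sums $\nu_a^{-1}\sum_{g\ni a}B_gZ_g$ and $\sum_eB_e\kappa_{ef}Z_{ef}$ are tame.
\end{Lemma}

\begin{proof}
Part (a) follows from Lemma \ref{L1} and the inequalities of H\"older, Minkowski and Jensen.

In (b), the conditional expectation is $B_g\E[Z\mid\mathcal F]$ if $A_g$ is one of the given coordinates. Otherwise it is $p_g\E[Z^{g,1}+Z\mid\mathcal F]$. Both claims follow.

In the first sum of (c), the part with weights $p_g$ is covered by (a). For the other part, H\"older's inequality and $d_a\le\nu_a\zeta_a$ give
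\[
\Big(\nu_a^{-1}\sum_{g\ni a}A_gZ_g\Big)^q\le\nu_a^{-1}\sum_{g\ni a}A_g\zeta_a^{q-1}Z_g^q.
\]
Freeze at most $k$ coordinates. The summand for $g$ then has mean at most $C_{q,k}$ if $g$ is frozen, and at most $C_{q,k}p_g$ otherwise. So the right side has mean at most $C_{q,k}(k+\mu_a)/\nu_a$, as required. It follows that $Z'_{af}=\nu_a^{-1}\sum_{e\ni a}B_eZ_{ef}$ is tame. The second sum equals
\[
\sum_{b\in f}\Big(Z'_{bf}+\nu_b^{-1}\sum_{a\ne b}B_{ab}Z'_{af}\Big),
\]
which is tame by the first assertion again.
\end{proof}

For $g=\{a,b\}$, let $\psi_g=\phi(1+d_a-A_g,1+d_b-A_g)$. This variable does not depend on $A_g$, and $\I=\sum_gA_g\psi_g$. Hence, for $e\ne f$,
\begin{equation}\label{diff}
D_e\I=\psi_e+\sum_{g\ne e}A_gD_e\psi_g,\qquad
D_eD_f\I=D_f\psi_e+D_e\psi_f+\sum_{g\ne e,f}A_gD_eD_f\psi_g.
\end{equation}

\begin{Lemma}\label{L3}
For $e\ne f$,
\[
w_e/Z_e\le\psi_e\le w_eZ_e,\qquad |D_e\I|\le WZ_e,\qquad |D_eD_f\I|\le W\kappa_{ef}Z_{ef}.
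\]
Moreover, $Q_2\le CV/\nu$, and every tame family $(Z'_e)$ satisfies
\begin{equation}\label{energy}
\sum_ep_e\E[(D_e\I)^2Z'_e]\le CV,
\end{equation}
where $C$ also depends on the tameness bounds of that family.
\end{Lemma}

\begin{proof}
For $g=\{a,b\}$, take $Z_g=C(\zeta_a\zeta_b)^C$ with $C$ large. The bounds on $\psi_g$ follow from \eqref{ker}. Let $e,f,g$ be distinct. Then $D_e\psi_g=0$ unless $e$ meets $g$, and $D_eD_f\psi_g=0$ unless both $e$ and $f$ do. Suppose that $e$ meets $g$ at $i$ and $f$ meets $g$ at $j$, possibly with $i=j$. Writing differences as integrals of derivatives, we get from \eqref{ker}
\[
|D_e\psi_g|\le\frac{w_gZ_g}{\nu_i},\qquad |D_eD_f\psi_g|\le\frac{w_gZ_g}{\nu_i\nu_j}.
\]
Here we used that the arguments of $\phi$ are at least $1$ and within $3$ of $1+d_a$ and $1+d_b$. Put $\bar w_a=\nu_a^{-1}\sum_{g\ni a}A_gw_gZ_g$. By \eqref{diff},
\begin{align*}
|D_e\I|&\le w_eZ_e+\sum_{a\in e}\bar w_a,\\
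|D_eD_f\I|&\le\sum_{a\in e\cap f}\frac{w_eZ_e+w_fZ_f+\bar w_a}{\nu_a}
+\sum_{\substack{a\in e,\ b\in f\\ a\ne b}}\frac{A_{ab}w_{ab}Z_{ab}}{\nu_a\nu_b}.
\end{align*}
Since $\bar w_a/W$ is tame by Lemma \ref{L2}(c), the pointwise bounds follow.

Let $V_a=\sum_{g\ni a}p_gw_g^2$, so that $\sum_aV_a=2V$. By Cauchy--Schwarz, $\bar w_a^2\le\zeta_a\nu_a^{-1}\sum_{g\ni a}A_gw_g^2Z_g^2$. Lemma \ref{L2}(b) then gives $\E[\bar w_a^2Z']\le CV_a/\nu_a$ for tame $Z'$. Thus the left side of \eqref{energy} is at most $CV+C\sum_a\mu_aV_a/\nu_a\le CV$. In the same way,
\[
Q_2\le C\sum_a\frac{\mu_aV_a+\mu_a^2V_a/\nu_a}{\nu_a^2}
+C\sum_{a\ne b}\frac{\mu_a\mu_bp_{ab}w_{ab}^2}{\nu_a^2\nu_b^2}\le\frac{CV}\nu.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}:}
(i) By Lemma \ref{L3} and Jensen's inequality, $\E\psi_e\asymp w_e$. Hence $\E\I=\sum_ep_e\E\psi_e\asymp M$. Likewise $\Lambda\asymp M$, by Lemma \ref{L1}. The bound $\sigma^2\le Q_1\le CV$ follows from \eqref{var} and \eqref{energy}.

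The two arguments of $\psi_{ij}$ are independent. Replace their Bernoulli summands, one at a time, by independent Poisson variables with the same means. Consider the replacement of $A_{ik}$ by $\Pi$. Let $S$ be the sum of the other summands in the first argument, let $1+S'$ be the second argument, and put $h(x)=\phi(1+x,1+S')$. With $\nabla h(x)=h(x+1)-h(x)$, every integer $r\ge0$ satisfies
\[
h(S+r)=h(S)+r\nabla h(S)+\sum_{l=0}^{r-2}(r-1-l)\nabla^2h(S+l).
\]
The linear terms for $r=A_{ik}$ and $r=\Pi$ have the same mean, and the last sum is empty for $r\le1$. By \eqref{ker} and Lemma \ref{L1}, $\E|\nabla^2h(S+l)|\le Cw_{ij}\nu_i^{-2}(1+l)^C$. So the replacement changes the mean by at most
\[
Cw_{ij}\nu_i^{-2}\,\E[\Pi(\Pi-1)(1+\Pi)^C]\le Cw_{ij}p_{ik}^2/\nu_i^2.
\]
The sum over $k$ is at most $Cw_{ij}\theta$. By the analogous first-difference bound, adding the missing Poisson summand of mean $p_{ij}$ costs at most $Cw_{ij}p_{ij}/\nu_i\le Cw_{ij}\theta$. The second argument is treated identically. Hence $|\E\I-\Lambda|\le C\theta M$.

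(ii) Now $\mu_i\asymp\nu_i$, so $L\asymp M$. Expand $\psi_{ij}$ about $(\mu_i,\mu_j)$. The increment $1+d_i-A_{ij}-\mu_i$ has mean $1-p_{ij}$ and $L^q$ norm at most $C_q\sqrt{\nu_i}$, and similarly for $j$. On the segment of expansion, $|\partial_x^r\partial_y^s\phi|\le w_{ij}\nu_i^{-r}\nu_j^{-s}Z$. So the linear terms have mean $O(w_{ij}/\delta)$, and the Taylor remainder involving derivatives of order $k\le3$ has $L^1$ norm $O(w_{ij}\delta^{-k/2})$. Taking $k=2$ gives
\[
\E\psi_{ij}=\phi(\mu_i,\mu_j)+O(w_{ij}/\delta),
\]
which proves the first claim. In the homogeneous graph, taking $k=3$ gives
\[
\E\psi_{ij}=\phi(\delta,\delta)+(1-p_n)\big(2\phi_x(\delta,\delta)+\delta\phi_{xx}(\delta,\delta)\big)+O(w_{ij}\delta^{-3/2}),
\]
which is \eqref{bias}.

If $e$ meets $g=\{a,b\}\ne e$ at $a$, then $D_e\psi_g$ is an integral of $\phi_x$ over a unit interval. The same expansion, applied to $\phi_x$, gives $\E D_e\psi_g=\phi_x(\mu_a,\mu_b)+O(w_g/(\nu_a\delta))$. The terms of the two sums in $\ell_e$ that correspond to $g=e$ are $O(w_e/\delta)$. Therefore
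\[
|\E D_e\I-\ell_e|\le\frac C\delta\Big(w_e+\sum_{a\in e}\nu_a^{-1}\sum_{g\ni a}p_gw_g\Big).
\]
By Cauchy--Schwarz, $\sum_ev_e(\E D_e\I-\ell_e)^2\le CV/\delta^2$. Since $\sigma_1^2\le CV$, we obtain $|\sigma_1^2-\sum_ev_e\ell_e^2|\le CV/\delta$. Now use \eqref{var} and $Q_2\le CV/\nu$.

(iii) We claim that every graph satisfies
\begin{equation}\label{coer}
\sum_{e\in\cE}\psi_eD_e\I\ge\min\{1,1+\gamma\}\sum_{e\in\cE}\psi_e^2.
\end{equation}
For $\alpha\ge0$ this holds because $D_e\I\ge\psi_e$. Let $\alpha<0$, so that $|\alpha|<1$. For an edge $g=\{a,b\}$ with $d_a\ge2$, put
\[
t_{a,g}=\frac1{d_a-1}\quad\text{for }\R_\alpha,\qquad t_{a,g}=\frac1{d_a+d_b-1}\quad\text{for }\chi_\alpha.
\]
If $e$ is another edge at $a$, concavity gives
\[
-D_e\psi_g=\psi_g\big[(1+t_{a,g})^{|\alpha|}-1\big]\le|\alpha|\psi_gt_{a,g}.
\]
For fixed $a$, both $\psi_g$ and $\psi_gt_{a,g}$ decrease with $d_b$. Hence
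\[
\psi_e\psi_g(t_{a,e}+t_{a,g})\le\psi_e^2t_{a,e}+\psi_g^2t_{a,g}.
\]
Summing over pairs of edges at each node, we find
\[
\sum_{e\in\cE}\psi_eD_e\I\ge\sum_{e\in\cE}\psi_e^2\Big(1-|\alpha|\sum_{a\in e:\,d_a\ge2}(d_a-1)t_{a,e}\Big).
\]
The inner sum is at most $2$ for $\R_\alpha$ and at most $1$ for $\chi_\alpha$. This proves \eqref{coer}.

By Cauchy--Schwarz, \eqref{coer} implies $\sum_{e\in\cE}(D_e\I)^2\ge c\sum_{e\in\cE}\psi_e^2$. Taking expectations and using \eqref{ibp} and \eqref{eta}, we get $Q_1\ge cV$. As $Q_1+Q_2\le CV$, \eqref{var} gives $\sigma^2\ge cV$.\qed

\medskip
The admissible exponents come from the following deterministic estimates.

\begin{Lemma}\label{L4}
(a) If $m\ge1$ and $\tau(\alpha)>0$, then $W/M\le Cm^{-\tau(\alpha)}$.

(b) Let $\delta\ge1$. If $|\alpha|\le1$, then $V/L^2\le C\delta^{-2}$. For $\chi_\alpha$ with $\alpha>1$, we have $V/L^2\le C\delta^{-1-1/\alpha}$.
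\end{Lemma}

\begin{proof}
(a) Let $\alpha\le0$. Then $W\le1$ and $w_{ij}\ge(2\nu_i\nu_j)^\alpha$. Also
\[
\sum_{i<j}p_{ij}\nu_i\nu_j\le m+\sum_i\mu_i^2+\frac12\Big(\sum_i\mu_i\Big)^2\le7m^2.
\]
Jensen's inequality gives $M\ge m(14m)^\alpha$, as required.

Let $\alpha>0$ and $u=\max_i\nu_i$. Then $M\ge m\ge1$ and $M\ge(u-1)u^\alpha$, so $M\ge cu^{1+\alpha}$. Hence $W\le Cu^\gamma\le CM^{1-\tau(\alpha)}$, and the claim follows from $M\ge m$.

(b) Recall that $\mu_i\asymp\nu_i$, $L\asymp M$ and $V\le WM$. Let $-1\le\alpha\le0$, so that $W\le C\delta^\gamma$. Since $\delta\le\mu_i\le n$, we have for $\R_\alpha$ and $\chi_\alpha$ respectively
\[
L\ge\frac{\delta^{2+2\alpha}}2\sum_{i,j}\frac{p_{ij}}{\mu_i n}=\frac{\delta^{2+\gamma}}2,\qquad
L\ge\delta^{1+\alpha}\frac m{2n}\ge\frac{\delta^{2+\gamma}}4.
\]
Thus $V/L^2\le CW/L\le C\delta^{-2}$.

For $\R_\alpha$ with $0\le\alpha\le1$, combine
\[
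V\le C\Big(\sum_i\mu_i^{2\alpha}\Big)^2,\qquad 2L\ge\delta^\alpha\sum_i\mu_i^{1+\alpha}\ge\delta\sum_i\mu_i^{2\alpha}.
\]
For $\chi_\alpha$ with $\alpha\ge0$, let $u=\max_i\mu_i\le n$. Then $W\le Cu^\alpha$ and
\[
2L\ge\sum_i\mu_i^{1+\alpha}\ge\max\{u^{1+\alpha},u\delta^{1+\alpha}\}.
\]
If $\alpha\le1$, the second entry is at least $u^\alpha\delta^2$. If $\alpha>1$, the geometric mean of the entries with weights $1-1/\alpha$ and $1/\alpha$ is $u^\alpha\delta^{1+1/\alpha}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}:}
(I) The upper bounds in (i) and (iii) follow from Theorem \ref{T1}, Lemma \ref{L4} and $V\le WM$.

(II) We show that the rates in (i) are attained. For $|\alpha|\le1$, take $p_{ij}=1/2$, so that $m\asymp\delta^2$. If $\gamma=-1$, then $b_\alpha\ne0$ in \eqref{bias}, and the relative bias has order $1/\delta$. If $\gamma\ne-1$, then $\sigma/L\asymp1/\delta$ by Theorem \ref{T4}(ii), whose proof does not use the present theorem.

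For $\chi_\alpha$ with $\alpha>1$, let $t\to\infty$ and $n=\lceil t^{1+1/\alpha}\rceil$. Take $p_{1j}=1/2$, and $p_{ij}=t/n$ for all other pairs. Then $\delta\asymp t$, $L\asymp n^{1+\alpha}$ and $V\ge cn^{1+2\alpha}$. Theorem \ref{T1}(iii) gives $\sigma/L\ge cn^{-1/2}\asymp\delta^{-(1+\alpha)/(2\alpha)}$.

(III) We give the counterexamples. Start with the deterministic complete bipartite graph $K_{t,N}$, $t\ge2$, and add one further edge with probability $1/2$. For $\alpha\le-1$, place it in the class of size $N$, where its weight is $y=\phi(t+1,t+1)$. For $\R_\alpha$ with $\alpha\ge1$, place it in the class of size $t$, where its weight is $y=(N+1)^{2\alpha}$. For fixed $t$ and $N\to\infty$, the two equally likely values of $\I$ are
\[
I_0=tN\phi(t,N),\qquad I_1=(1+o(1))I_0+y,
\]
and $I_0$ has order $N^{1+\alpha}$. Thus $I_1/I_0$ tends to infinity if $|\alpha|>1$, and to a limit greater than $1$ if $|\alpha|=1$. For (iii), take $t=2$. For (i), let $t\to\infty$ and choose $N=N(t)>t$ so large that $I_1/I_0\ge2$; here $\delta=t$. In both cases no deterministic normalization makes $\I$ tend to $1$ in probability.

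(IV) We prove (ii). Let $S=\sum_eA_ew_e$. The expansion in the proof of Theorem \ref{T1}(ii), with $k=1$, gives $\E|\I-S|\le CM/\sqrt\delta$. Also $L/M\to1$ and $\E|S-M|=2\E\max\{M-S,0\}$, with $S\ge0$. Hence $\I/L\to1$ in probability if and only if $\E|S-M|=o(M)$.

Let $\mathcal B=\{e:w_e>tM\}$. Bounding the variance of the terms outside $\mathcal B$ gives
\[
\E|S-M|\le\sqrt t\,M+2\sum_{e\in\mathcal B}v_ew_e.
\]
So \eqref{crit} is sufficient. Conversely, by \eqref{ibp}, every $Y$ with values in $[0,1]$ satisfies
\[
\sum_ev_ew_e\E D_eY=\E[(S-M)Y]\le\E|S-M|.
\]
Since $\sum_{e\in\mathcal B}p_e\le1/t$, at most $2/t$ pairs in $\mathcal B$ have $p_e>1/2$. For each of them take $Y=A_e$. Then take $Y$ to be the indicator that at least one of the remaining pairs of $\mathcal B$ is an edge. For those pairs $\E D_eY\ge e^{-2/t}$. Altogether, $\sum_{e\in\mathcal B}v_ew_e\le(2/t+e^{2/t})\E|S-M|$, which proves necessity.\qed

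\medskip
The first part of the next proof is a known form of Stein's method. It combines a covariance representation, as in \cite{C08,D24}, with the monotonicity argument of Shao and Zhang \cite{SZ19}, which was adapted to Bernoulli functionals in \cite{ERTZ21}.

\begin{Lemma}\label{L5}
If $\sigma>0$, there is a tame family $(Z_e)$ such that
\begin{equation}\label{BE}
\Delta\le\frac{CW}{\sigma^2}\Big(\sum_ep_e\E[(D_e\I)^2Z_e]\Big)^{1/2}.
\end{equation}
\end{Lemma}

\begin{proof}
Order the pairs and let $\mathcal F_e$ be generated by $\{A_f:f<e\}$. The martingale decomposition of any $F$ is
\begin{equation}\label{mart}
F-\E F=\sum_e\xi_e\E[D_eF\mid\mathcal F_e].
\end{equation}
Put $F=(\I-\E\I)/\sigma$ and
\[
J_e=\E[D_e\I\mid\mathcal F_e],\qquad T=\sum_ev_eJ_eD_e\I,\qquad U=\sum_e\xi_e|J_e|D_e\I.
\]
Then $\E T=\sigma^2$ and $\E U=0$.

Let $u$ be the bounded solution of $u'(x)-xu(x)=\one\{x\le z\}-\Phi(z)$, with $u'(z)$ defined by this equation. By \cite[Lemma 2.3]{CGS11}, $|u'|\le1$, $|xu(x)|\le1$, and $xu(x)$ is increasing. So $h(x)=xu(x)+\one\{x>z\}$ is increasing, $|h|\le2$, and $|u'(x)-u'(y)|\le|h(x)-h(y)|$. Since $F$ equals $F^{e,0}$ or $F^{e,1}$, integration between these values gives
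\[
|D_eu(F)-u'(F)D_eF|\le D_eF\cdot D_eh(F).
\]
By \eqref{mart} and \eqref{ibp}, $\E[Fu(F)]=\sigma^{-1}\sum_ev_e\E[J_eD_eu(F)]$. Therefore
\[
\big|\sigma^2\E[Fu(F)]-\E[Tu'(F)]\big|\le\sum_ev_e\E\big[|J_e|\,D_e\I\,D_eh(F)\big]=\E[Uh(F)].
\]
The equation for $u$ now yields
\begin{equation}\label{stein}
\Delta\le\sigma^{-2}\big(\sqrt{\Var T}+2\sqrt{\Var U}\big).
\end{equation}

It remains to bound the two variances. Put
\[
Y_e=|D_e\I|+|J_e|,\qquad \Gamma_{ef}=|D_fD_e\I|+|D_fJ_e|,\qquad X_f=\sum_{e\ne f}B_e\Gamma_{ef}Y_e.
\]
The difference $D_fJ_e$ is $\E[D_fD_e\I\mid\mathcal F_e]$ if $f<e$, and zero otherwise. So Lemmas \ref{L2} and \ref{L3} give $Y_e\le WZ_e$ and $\Gamma_{ef}\le W\kappa_{ef}Z_{ef}$. For $e\ne f$, both $D_f(J_eD_e\I)$ and $D_f(|J_e|D_e\I)$ are at most $\Gamma_{ef}(Y_e^{f,0}+Y_e^{f,1})$ in absolute value. Since $v_e\le B_e$ and $|\xi_e|\le B_e$,
\[
\max\{|D_fT|,|D_fU|\}\le Y_f^2+X_f^{f,0}+X_f^{f,1}.
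\]
Conditioning on $A_f$ shows that $v_f\E[(X_f^{f,0})^2+(X_f^{f,1})^2]\le\E[B_fX_f^2]$. Hence, by the Efron--Stein inequality,
\[
\Var T+\Var U\le6\sum_fp_f\E Y_f^4+6\,\E\sum_fB_fX_f^2.
\]
Apply Cauchy--Schwarz and then Lemma \ref{L2}(c) twice:
\begin{align*}
\sum_fB_fX_f^2&\le W^2\sum_fB_f\Big(\sum_{e\ne f}B_e\kappa_{ef}Z_{ef}\Big)\Big(\sum_{e\ne f}B_e\kappa_{ef}Z_{ef}Y_e^2\Big)\\
&\le W^2\sum_eB_eY_e^2\sum_{f\ne e}B_f\kappa_{ef}Z_fZ_{ef}\le W^2\sum_eB_eY_e^2Z_e.
\end{align*}
As $Y_e$ does not depend on $A_e$, we have $\E[B_eY_e^2Z_e]=p_e\E[Y_e^2(Z_e^{e,1}+Z_e)]$. Together with $Y_e^4\le W^2Y_e^2Z_e$, this gives
\[
\Var T+\Var U\le CW^2\sum_ep_e\E[Y_e^2Z_e].
\]
Finally, conditional Jensen gives $\E[J_e^2Z_e]\le\E\big[(D_e\I)^2\,\E[Z_e\mid\mathcal F_e]\big]$, and $\E[Z_e\mid\mathcal F_e]$ is tame. Substitution in \eqref{stein} proves \eqref{BE}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}:}
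Part (i) follows from \eqref{BE}, \eqref{energy} and Theorem \ref{T1}(iii). In (ii) we have $\gamma>-1$ and $\tau(2\alpha)>0$. The numbers $W^2$ and $V$ are the values of $W$ and $M$ for the exponent $2\alpha$. So Lemma \ref{L4}(a) gives $W^2/V\le Cm^{-\tau(2\alpha)}$, and the bound follows.

In the counterexamples, every edge of a fixed graph is retained with probability $1/2$, and $N\to\infty$. For $\alpha\le-1/2$, take a star with $N$ leaves and a disjoint edge $e$. Then $D_e\I=y:=\phi(1,1)$ and $V\le C(1+N^{1+2\alpha})\le Cy^2$.

For $\R_\alpha$ with $\alpha\ge1/2$, take two stars with $N$ leaves each and an edge $e$ joining their centres. Let $y=(N/2)^{2\alpha}$. Then $V\le C(N^{4\alpha}+N^{1+2\alpha})\le Cy^2$. Also $D_e\I=\psi_e+O(N^\alpha)$, so $D_e\I/y\to1$ in probability.

In both cases $t_N=\pi\sigma/y$ is bounded, by Theorem \ref{T1}(i). Integrating out $A_e$ gives
\[
\big|\E\exp(\mathrm it_N\I/\sigma)\big|\le\tfrac12\E\big|1+\exp(\mathrm i\pi D_e\I/y)\big|\longrightarrow0.
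\]
This rules out a normal limit, since characteristic functions would converge uniformly on bounded intervals to a function without zeros.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{T4}:}
Here $w_e\asymp W$, so $M\asymp mW$ and $V\asymp mW^2$. Part (i) follows from Theorem \ref{T1} and $m\ge n\delta/2\ge\delta^2/2$. We prove (ii) in three steps.

(I) Suppose that $\nu\ge\nu_*$, where $\nu_*$ is a sufficiently large constant. Let
\[
\Omega=\sum_{\{a,b\}\in\cE}\phi(d_a,d_b)\Big(\frac1{d_a}+\frac1{d_b}\Big).
\]
By Lemmas \ref{L2} and \ref{L3}, $\E\Omega\le CmW/\nu$. For an edge $g=\{a,b\}$, consider the other edges at $a$. By \eqref{ker},
\begin{align}
\sum_{e\in\cE\setminus\{g\},\ e\ni a}D_e\psi_g&=d_a\phi_x(d_a,d_b)+O(\psi_g/d_a),\label{s1}\\
\sum_{\{e,f\}\subset\cE\setminus\{g\},\ e\cap f=\{a\}}D_eD_f\psi_g&=\tfrac12d_a^2\phi_{xx}(d_a,d_b)+O(\psi_g/d_a).\label{s2}
\end{align}
Indeed, these sums consist of $d_a-1$ equal first differences and $\binom{d_a-1}2$ equal second differences. When a sum is empty, $d_a\le2$ and the error term covers the main term.

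Let $\gamma\ne-1$. By \eqref{diff}, \eqref{s1} and Euler's identity $x\phi_x+y\phi_y=\gamma\phi$,
\[
\sum_{e\in\cE}D_e\I=(1+\gamma)\I+O(\Omega).
\]
For large $\nu_*$, taking expectations gives $|\sum_ep_e\E D_e\I|\ge cmW$. By Cauchy--Schwarz,
\[
\sigma^2\ge\sigma_1^2\ge\eta\sum_ep_e(\E D_e\I)^2\ge cmW^2.
\]

Let $\gamma=-1$. Write $\sum^*$ for a sum over unordered $\{e,f\}$ with $|e\cap f|=1$, and sum the second formula of \eqref{diff} against $A_eA_f$. Besides the terms in \eqref{s1} and \eqref{s2}, there are terms in which $e,f,g$ form a triangle. For a given $g=\{a,b\}$ there are at most $d_a$ of these, each $O(\psi_g/(d_ad_b))$. Their total is $O(\Omega)$. Since $\gamma=-1$, Euler's identities give
\[
x\phi_x+y\phi_y+\tfrac12(x^2\phi_{xx}+y^2\phi_{yy})=-xy\phi_{xy}.
\]
Consequently,
\[
{\sum}^*A_eA_fD_eD_f\I=-\sum_{\{a,b\}\in\cE}d_ad_b\phi_{xy}(d_a,d_b)+O(\Omega).
\]
The function $xy\phi_{xy}$ equals $(xy)^{-1/2}/4$ for $\R_{-1/2}$ and $2xy/(x+y)^3$ for $\chi_{-1}$. As the $\nu_i$ are comparable, each term $d_ad_b\phi_{xy}(d_a,d_b)$ is at least $W/Z_{ab}$ with $Z_{ab}$ tame. By Jensen's inequality, their sum has mean at least $cmW$. For large $\nu_*$ we obtain $|\sum^*p_ep_f\E D_eD_f\I|\ge cmW$. Also $\sum^*p_ep_f\le\frac12\sum_a\mu_a^2\le K\nu m$. Thus
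\[
\sigma^2\ge\sigma_2^2\ge\eta^2{\sum}^*p_ep_f(\E D_eD_f\I)^2\ge cmW^2/\nu.
\]

(II) Suppose that $\nu<\nu_*$, so that $W\asymp1$. Under \eqref{eta} we have $1-p_g\ge\exp(-p_g/\eta)$. Hence, with probability at least $\exp(-2K\nu_*/\eta)$, no other edge meets a given pair $e$. On that event $D_e\I=\phi(1,1)$. So $Q_1\ge cm$, while $Q_1+Q_2\le Cm$. By \eqref{var}, $\sigma^2\ge cmW^2$. This completes the variance bounds.

(III) We use Burkholder's inequality \cite{B73}: martingale differences $Y_k$ satisfy $\|\sum_kY_k\|_4^2\le C\|\sum_kY_k^2\|_2$. Apply it to \eqref{mart} with $F=D_e\I$. Since $\xi_f^2\le B_f$ and $\kappa_{ef}\le8/\nu$, Lemmas \ref{L2} and \ref{L3} give
\[
\|D_e\I-\E D_e\I\|_4^2\le CW^2\Big\|\sum_{f\ne e}B_f\kappa_{ef}^2Z_{ef}\Big\|_2\le\frac{CW^2}\nu.
\]
By Cauchy--Schwarz, \eqref{eta} and the variance bounds,
\[
\sum_ep_e\E[(D_e\I)^2Z_e]\le C\sum_ep_e(\E D_e\I)^2+\frac{CmW^2}\nu\le C\sigma^2.
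\]
Now \eqref{BE} gives $\Delta\le CW/\sigma$, and both rates follow.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{C1}:}
Theorem \ref{T4} applies with $K=1/\epsilon$. Moreover, $\delta\asymp np_n$, $m\asymp n^2p_n$ and $\theta\le C/n\le C(n^2p_n)^{-1/2}$. So everything except the converse in (i) follows from Theorems \ref{T1}(i) and \ref{T4}.

Suppose that $np_n$ is bounded along a subsequence. Passing to a further subsequence, we may assume that $n^2p_n$ is bounded or tends to infinity. In the first case, $\R_\alpha=0$ with probability bounded away from zero. In the second, $\R_\alpha/\Lambda\to1$ in probability, and $\Lambda/L$ is a weighted average of the products $r(\mu_i)r(\mu_j)$. Here
\[
r(u)=\frac{\E(1+\Pi)^\alpha}{u^\alpha}=\frac{\E[\Pi^{1+\alpha};\,\Pi>0]}{u^{1+\alpha}}
\]
for a Poisson variable $\Pi$ of mean $u$. By Jensen's inequality, $r<1$ for $-1<\alpha<0$ and $r>1$ for $\alpha>0$. For $\alpha=-1$ we have $r(u)=1-e^{-u}<1$. The function $r$ is continuous, and $r(u)\sim u^{-\alpha}$ as $u\to0$. Hence $\Lambda/L$ stays bounded away from $1$. In neither case does $\R_\alpha/L$ tend to $1$ in probability.\qed

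\end{document}
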